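# Exact Formulations of Simple Recourse with Logarithmically Many Spin Factors

Claude

*Autonomous unpublished manuscript*

**Abstract** The iteration bounds of barrier methods in spin factors count the cones and ignore their dimensions. We study how far this can be exploited in two-stage problems with $m$ rows of simple linear recourse, a deterministic technology operator and $K\ge2$ scenarios. For arbitrary scenario data, we construct an exact formulation of the expected recourse function with $O(m\ln K)$ spin factors in place of $2mK$. With $r_1$ first-stage cones, this lowers the factor $\sqrt{r_1+2mK}$ in the short-step bound to $O(\sqrt{r_1+m\ln K})$. We also give instances for which every exact formulation needs at least $N/(2\log_2(N+1))$ spin factors, where $N=m\lfloor\log_2(K+1)\rfloor$, even over infinite-dimensional Hilbert spaces. The construction shows that every convex $K$-gon is a projected slice of a product of $O(\ln K)$ second-order cones.

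**Keywords** Spin factors · Second-order cone programming · Stochastic programming · Simple recourse · Extended formulations · Interior-point methods

**Mathematics Subject Classification** 90C15 · 90C25 · 90C48 · 90C51 · 52B12

## 1 Introduction

Interior-point methods in Hilbert space admit iteration bounds that do not involve the dimension [1–3]. This suggests replacing the many small cones of a stochastic program by a few large ones. The purpose of this paper is to measure what such a replacement can achieve.

Let $\mathcal H$ be a real Hilbert space. Its *spin factor* is $\mathbb R\times\mathcal H$, with inner product $x\bullet y:=x_0y_0+\langle\bar x,\bar y\rangle$ and second-order cone
$$\mathcal K_{\mathcal H}:=\{(x_0,\bar x):x_0\ge\|\bar x\|\}.\tag{1}$$
The choice $\mathcal H=\{0\}$ gives a half-line.

Alzalg [3] considers two-stage problems with $r_1$ such cones in the first stage and $r_2$ in each of $K$ scenarios. His short-step bound for reducing the barrier parameter from $\mu^0$ to $\epsilon$ is $O(\sqrt{r_1+Kr_2}\ln(\mu^0/\epsilon))$. We treat the classical case of *simple recourse* [4]:
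$$\min\Big\{c\bullet x+\sum_{k=1}^K\bar\rho^{(k)}(x):\ \mathcal Ax=b,\ x\in\mathcal G\cap(\mathcal K_{\mathcal H_1}\times\dots\times\mathcal K_{\mathcal H_{r_1}})\Big\},\tag{2}$$
$$\bar\rho^{(k)}(x):=\min\Big\{\sum_{l=1}^m\big(d_l^{(k)+}y_l^++d_l^{(k)-}y_l^-\big):\ y_l^+-y_l^-=h_l^{(k)}-t_l\bullet x,\ y_l^\pm\ge0\Big\}.$$
Here $\mathcal A$ is a bounded linear map, $\mathcal G$ is a closed subspace, and the costs include the scenario probabilities. Thus $r_2=2m$.

We show that an exact reformulation replaces $Kr_2$ by $O(m\ln K)$. For fixed $m$, this number of cones is optimal in the worst case up to a factor $O(\ln\ln K)$.

The underlying question concerns lifts of polygons, whose history we recall briefly.

- In 1991, Yannakakis [5] related linear lifts to factorizations of slack matrices. This was later extended to general cones [6].
- In 2001, Ben-Tal and Nemirovski [7] found lifts of logarithmic size for regular polygons.
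- In 2012, Fiorini, Rothvoß and Tiwary [8] proved that a generic $K$-gon needs $\sqrt{2K}$ linear inequalities. It also needs semidefinite matrices of order $(2K)^{1/4}$ [9].
- In 2019 and 2020, Fawzi [10] and Saunderson [11] found obstructions to second-order cone lifts. These rest on neighborliness and do not apply in the plane.
- For arbitrary $K$-gons, the best published upper bound that we know is Shitov's $O(K^{2/3})$ inequalities [12]. The bound $O(\sqrt K)$ holds for polygons inscribed in a circle [13], and for Minkowski differences of two lifts [14].

The lower bounds in [8, 9] measure total size, so they leave room for a few cones of large dimension. Our construction uses this room, and it assumes nothing about the spacing or conditioning of the data.

From [12, 13] we borrow the idea of treating many diagonal blocks of a slack matrix at once and charging the resulting off-diagonal error to distant entries. The new points are that boundedly many spin factors can handle a whole level of a hierarchy of blocks, and that the hierarchy can be chosen so that the charges telescope exactly. The lower bound colors matrix entries by cones, as in [10], but it uses asymmetry in place of a zero pattern.

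Section 2 proves two facts about matrices generated by spin factors, and Section 3 defines formulations. Section 4 prepares the hierarchy, and Section 5 carries out the construction. Section 6 derives the iteration bound, Section 7 gives the lower-bound example, and Section 8 concludes. Appendix A proves the correspondence between formulations and factorizations.

## 2 Spin factorizations

In this section, we establish one tool for the upper bound and one for the lower bound.

A *spin matrix over* $\mathcal H$ is a finite matrix $L(i,j)=a_i\bullet b_j$ with all $a_i,b_j\in\mathcal K_{\mathcal H}$. Scaling its rows and columns by nonnegative numbers gives another spin matrix. We write $\operatorname{rank}_+T\le q$ if $T$ is a sum of $q$ matrices of the form $\alpha(i)\beta(j)$ with $\alpha,\beta\ge0$. In particular, this implies $T\ge0$.

The first lemma modifies any number of diagonal blocks at a cost independent of that number.

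**Lemma 1** *Let $T$ and $G$ be square matrices whose common index set is partitioned into $e$ blocks. Suppose that*

1. *$\operatorname{rank}_+G\le q$, and $T=G$ outside the diagonal blocks;*
2. *on each diagonal block, both $T$ and $2G-T$ have $\operatorname{rank}_+\le q$.*

*Then $T$ is a sum of $q\,64^q$ spin matrices over $\mathbb R^e$.*

*Proof* Collect the factorizations into vectors $\xi_i=(\xi_i',\xi_i'',\xi_i''')$ and $\eta_j=(\eta_j',\eta_j'',\eta_j''')$ in $\mathbb R_+^{3q}$. Thus $G(i,j)=\langle\xi_i',\eta_j'\rangle$ for all $i,j$. For $i,j$ in the same block, $T(i,j)=\langle\xi_i'',\eta_j''\rangle$ and $(2G-T)(i,j)=\langle\xi_i''',\eta_j'''\rangle$.

For a block $I$, let $X_I$ and $Y_I$ be the spans of $\{\xi_i\}_{i\in I}$ and $\{\eta_j\}_{j\in I}$. By bilinearity,
$$\langle\xi'',\eta''\rangle+\langle\xi''',\eta'''\rangle=2\langle\xi',\eta'\rangle\qquad(\xi\in X_I,\ \eta\in Y_I).\tag{3}$$

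An extreme ray of the pointed cone $X_I\cap\mathbb R_+^{3q}$ is determined by its support. This cone therefore has generators $\xi_{I,a}$, $1\le a\le8^q$, some possibly zero. Choose generators $\eta_{I,b}$ of $Y_I\cap\mathbb R_+^{3q}$ in the same way. All terms of (3) are nonnegative at the generators, so
$$\langle\xi''_{I,a},\eta''_{I,b}\rangle=(1+\theta_{Iab})\langle\xi'_{I,a},\eta'_{I,b}\rangle\quad\text{for some }\theta_{Iab}\in[-1,1].$$

For $i\in I$ and $j\in J$, write $\xi_i=\sum_a\alpha_{ia}\xi_{I,a}$ and $\eta_j=\sum_b\beta_{jb}\eta_{J,b}$ with nonnegative coefficients. Then, whether or not $I=J$,
$$T(i,j)=\sum_{a,b}\sum_{c=1}^q\big[\alpha_{ia}\xi'_{I,a}(c)\big]\big[\beta_{jb}\eta'_{J,b}(c)\big](1+\theta_{Iab}\delta_{IJ}).$$
If $(e_I)$ is the standard basis of $\mathbb R^e$, the last factor equals $(1,\theta_{Iab}e_I)\bullet(1,e_J)$. Hence each triple $(a,b,c)$ contributes one spin matrix. ∎

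**Lemma 2** *Let $L$ be a square spin matrix with zero diagonal, and put $M(i,j):=\sqrt{L(i,j)}$. For all indices $k,i,j,p$,*
$$M(k,i)M(i,j)M(j,p)\le M(j,i)\big[M(k,j)M(i,p)+M(k,p)M(i,j)\big].\tag{4}$$

*Proof* We can write $a_i=a_{i0}(1,v_i)$ and $b_i=b_{i0}(1,-v_i)$ with a common vector $v_i$ of norm at most one. This is clear if $a_i$ or $b_i$ vanishes. Otherwise it follows from $a_i\bullet b_i=0$ and the equality case of Cauchy–Schwarz. Thus
$$L(i,j)=a_{i0}b_{j0}(1-\langle v_i,v_j\rangle).$$

Make each $v_i$ a unit vector by adding a component in a new orthogonal direction of its own. The formula is unchanged off the diagonal, and both sides vanish on the diagonal. Consequently $M(i,j)=\alpha_i\beta_jd_{ij}$, where $d_{ij}=\|v_i-v_j\|$ and $\alpha_i,\beta_j\ge0$.

Ptolemy's inequality gives $d_{ki}d_{jp}\le d_{kj}d_{ip}+d_{kp}d_{ij}$. Multiplying it by $\alpha_k\alpha_i\alpha_j\beta_i\beta_j\beta_p\,d_{ij}$ yields (4). ∎

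## 3 Formulation

In this section, we state our assumptions and reduce the question to one about matrices.

**Assumption 1** *The elements $t_1,\dots,t_m$ do not depend on the scenario, and $d_l^{(k)+}+d_l^{(k)-}\ge0$ for all $k,l$.*

**Assumption 2** *Problem (2) has a feasible point in the interior of its product cone, and its feasible sublevel sets are bounded.*

Assumption 2 is used only in Section 6. Under Assumption 1, the expected recourse equals $f(t_1\bullet x,\dots,t_m\bullet x)$, where
$$f(u)=\sum_{l=1}^m\varphi_l(u_l),\qquad\varphi_l(v)=\sum_{k=1}^K\Big(d_l^{(k)+}(h_l^{(k)}-v)_++d_l^{(k)-}(v-h_l^{(k)})_+\Big).\tag{5}$$
Each $\varphi_l$ is convex and piecewise linear, with at most $K$ breakpoints.

**Definition 1** A *spin formulation with $r$ factors* of a set $C\subseteq\mathbb R^d$ is a representation
$$C=\{v:(v,z)\in\mathcal L\text{ for some }z\in\mathcal K_{\mathcal H_1}\times\dots\times\mathcal K_{\mathcal H_r}\},$$
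where $\mathcal L$ is an affine subspace and the Hilbert spaces are arbitrary. A formulation of an epigraph, with $v=(u,\tau)$, is *regular* if

- it is finite-dimensional;
- every $u$ extends to a feasible $(u,\tau,z)$ with $z$ in the interior of the product cone;
- feasible $z$ stay bounded when $(u,\tau)$ stays bounded.

Allowing free auxiliary variables would change nothing, since they can be projected out of $\mathcal L$.

Let $f:\mathbb R^m\to\mathbb R$ be convex. A finite list of pairs $(u_i,g_i)$ with $g_i\in\partial f(u_i)$ has the *slack matrix*
$$S(i,j):=f(u_j)-f(u_i)-\langle g_i,u_j-u_i\rangle.$$
It is nonnegative and has zero diagonal. The *complete list* of a univariate piecewise linear convex function runs through the breakpoints from left to right. It contains each breakpoint twice, first with its left slope and then with its right slope.

The following version of the factorization theorem [5, 6] is proved in Appendix A.

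**Proposition 1** *(i) If $\operatorname{epi}f$ has a spin formulation with $r$ factors, then every slack matrix of $f$ is a sum of $r$ spin matrices.*

*(ii) Let $\varphi:\mathbb R\to\mathbb R$ be convex, piecewise linear and not affine. Suppose that the slack matrix of its complete list is a sum of $r$ spin matrices over spaces of dimension at most $e<\infty$. Then $\operatorname{epi}\varphi$ has a regular spin formulation with at most $r+2$ factors, each with $\dim\mathcal H_s\le e$.*

## 4 Partitions

In this section, we find matrices of small nonnegative rank that lie below the slack matrix between intervals and above it inside suitable subintervals.

Fix $\varphi$ as in Proposition 1(ii), with complete list $(u_i,g_i)$, $0\le i\le n$. Both $u_i$ and $g_i$ are nondecreasing. Put
$$P(i,j):=|g_i-g_j|,\qquad W(i,j):=|u_i-u_j|.$$
Direct substitution gives
$$S(i,j)+S(j,i)=P(i,j)W(i,j),\tag{6}$$
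$$S(i,j)=S(i,k)+S(k,j)+P(i,k)W(k,j)\quad\text{if }k\text{ lies between }i\text{ and }j.\tag{7}$$
By (7), $S(i,j)$ does not decrease when either index moves away from the other. We use this monotonicity freely. Both identities remain true if the order of the indices is reversed.

All intervals below are intervals of integers.

**Definition 2** A subinterval $J=[a',b']$ of $I=[a,b]$ is *forward light in $I$* if at least one of the following holds:

- (L1) $S(a',b')\le S(b,b')$;
- (L2) $S(a',b')\le S(a',a)$;
- (L3) $P(a',b')\le P(a,a')$ and $W(a',b')\le W(b',b)$.

It is *backward light* if the same is true after exchanging $a$ with $b$ and $a'$ with $b'$. It is *light* if it is both forward and backward light.

Singletons are light. By monotonicity, so are subintervals of light intervals.

**Lemma 3** *Every interval $I$ can be partitioned into at most $14$ intervals that are light in $I$ and have at most $\lceil|I|/2\rceil$ elements each.*

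*Proof* We first show that $I$ cannot contain seven intervals $J_q=[a_q,b_q]$, with $b_q\le a_{q+1}$, none of which is forward light.

Suppose it does, and write $P_q=P(a_q,b_q)$ and $W_q=W(a_q,b_q)$. By (6), $S(a_q,b_q)\le P_qW_q$. For $r<s$, identity (7) with $k=a_s$ gives $S(b_s,a_r)\ge W_rP_s$. The failure of (L1) and (L2) for $J_q$ therefore implies
$$P_qW_q>W_rP_s\quad\text{whenever }q<r<s\text{ or }r<s<q.\tag{8}$$

The failure of (L3) implies that $P_q$ exceeds every earlier $P_r$, or that $W_q$ exceeds every later $W_s$. Four of the seven intervals share one of these alternatives. Relabel them $1,2,3,4$ in order. In the first case $P_1<\dots<P_4$, and (8) gives
$$P_1W_1>W_3P_4\ge W_3P_3>W_1P_2\ge W_1P_1.$$
In the second case $W_1>\dots>W_4$, and (8) gives
$$P_2W_2>W_3P_4\ge W_4P_4>W_1P_2\ge W_2P_2.$$
Both are impossible. The same argument applies in reverse order. Hence any such sequence of intervals that are not light has at most $12$ members.

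Now partition $I$ from the left, each time removing the longest initial segment that is light in $I$. Every piece except the last ceases to be light when the next index is added. These enlarged pieces form a sequence of the kind just considered, so there are at most $13$ pieces. One further cut at the middle of $I$ gives the size bound. ∎

For $i\in I=[a,b]$, define
$$\sigma_I(i):=\min\{S(i,a),S(i,b)\},\qquad\kappa_I(i):=\min\{S(a,i),S(b,i)\},$$
$$\pi_I(i):=\min\{P(i,a),P(i,b)\},\qquad\omega_I(i):=\min\{W(a,i),W(b,i)\}.$$
These four quantities are nonnegative and do not decrease when $I$ is enlarged. For intervals $A,B$ and $(i,j)\in A\times B$, put
$$F_{A,B}(i,j):=\sigma_A(i)+\kappa_B(j)+\pi_A(i)\omega_B(j).$$

**Lemma 4** *Let $A$ and $B$ be disjoint intervals. The following hold on $A\times B$.*

*(i) $\operatorname{rank}_+(S-F_{A,B})\le4$.*

*(ii) If $A,B\subseteq J$ and $J$ is light in $I$, then $\operatorname{rank}_+(F_{I,I}-S)\le6$.*

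*Proof* By reversing the order if necessary, assume that $A$ precedes $B$. Let $k$ be the last element of $A$, and let $i\in A$ and $j\in B$. By (7),
$$\begin{aligned}(S-F_{A,B})(i,j)={}&[S(i,k)-\sigma_A(i)]+[S(k,j)-\kappa_B(j)]\\&+[P(i,k)-\pi_A(i)]\,W(k,j)+\pi_A(i)\,[W(k,j)-\omega_B(j)].\end{aligned}$$
Each bracket is nonnegative and depends on only one of $i,j$. This proves (i).

For (ii), write $I=[a,b]$ and $J=[a',b']$, and consider the three alternatives.

*Case (L1).* We have $S(a,j)\ge S(a',j)$ and $S(b,j)\ge S(b,b')\ge S(a',b')\ge S(a',j)$. Hence $\kappa_I(j)\ge S(a',j)$. By (7),
$$\kappa_I(j)-S(i,j)=[\kappa_I(j)-S(a',j)]+[S(a',k)-S(i,k)]+P(a',i)W(k,j).$$

*Case (L2).* We have $S(i,b)\ge S(i,b')$ and $S(i,a)\ge S(a',a)\ge S(a',b')\ge S(i,b')$. Hence $\sigma_I(i)\ge S(i,b')$. By (7),
$$\sigma_I(i)-S(i,j)=[\sigma_I(i)-S(i,b')]+[S(k,b')-S(k,j)]+P(i,k)W(j,b').$$

*Case (L3).* In the same way, $\pi_I(i)\ge P(i,b')$ and $\omega_I(j)\ge W(a',j)$. By (7),
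$$\begin{aligned}\pi_I(i)\omega_I(j)-S(i,j)={}&[\pi_I(i)-P(i,b')]\,\omega_I(j)+P(i,b')\,[\omega_I(j)-W(a',j)]\\&+[P(i,b')W(a',k)-S(i,k)]+[P(k,b')W(k,j)-S(k,j)].\end{aligned}$$
The last two brackets are nonnegative by (6).

Each case gives at most four nonnegative terms of the form $\alpha(i)\beta(j)$. The two unused summands of $F_{I,I}$ add two more. ∎

## 5 Construction

With Lemmas 1, 3 and 4 in hand, we come to the main result.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $K\ge2$, and let $\varphi:\mathbb R\to\mathbb R$ be convex and piecewise linear with at most $K$ breakpoints. Then $\operatorname{epi}\varphi$ has a regular spin formulation with at most $C\ln K$ factors, each with $\dim\mathcal H_s\le2K$.*

*Proof* An affine function needs one half-line. Otherwise, use the notation of Section 4, where $n+1\le2K$, and put $H:=\lceil\log_2(n+1)\rceil$.

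*The hierarchy.* Let $\mathcal P_H:=\{[0,n]\}$. Obtain $\mathcal P_{t-1}$ by applying Lemma 3 to every interval of $\mathcal P_t$. Intervals of $\mathcal P_t$ have at most $2^t$ elements, so $\mathcal P_0$ consists of singletons. Set $\mathcal P_{-1}:=\mathcal P_0$. Let $\operatorname{lev}(i,j)$ be the least $t\ge0$ for which $i$ and $j$ lie in the same interval of $\mathcal P_t$.

Define $F_t(i,j):=F_{A,B}(i,j)$, where $A,B\in\mathcal P_t$ contain $i,j$ respectively. Then $F_{-1}=F_0=0$. For $s\le t$, in the obvious notation,
$$F_t-F_s=(\sigma_t-\sigma_s)(i)+(\kappa_t-\kappa_s)(j)+(\pi_t-\pi_s)(i)\,\omega_t(j)+\pi_s(i)\,(\omega_t-\omega_s)(j).$$
Consequently,
$$\operatorname{rank}_+(F_t-F_s)\le4.\tag{9}$$

*The decomposition.* For $0\le t\le H$, define a matrix $T_t$ entrywise by
$$T_t:=\begin{cases}0&\text{where }\operatorname{lev}<t,\\S-F_{t-1}&\text{where }\operatorname{lev}=t,\\\tfrac12(F_t-F_{t-1})&\text{where }\operatorname{lev}=t+1,\\\tfrac12(F_{t+1}-F_{t-1})&\text{where }\operatorname{lev}>t+1.\end{cases}$$
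All these matrices vanish on the diagonal. At an entry of level $p\ge1$, their sum is
$$(S-F_{p-1})+\tfrac12(F_{p-1}-F_{p-2})+\tfrac12\sum_{t=0}^{p-2}(F_{t+1}-F_{t-1})=S,$$
because the last sum telescopes to $F_{p-1}+F_{p-2}$. Hence $S=T_0+\dots+T_H$.

*The cost of one level.* Lemma 4(i) gives $\operatorname{rank}_+T_H\le4\cdot14^2$, so $T_H$ is a sum of that many spin matrices over $\{0\}$.

For $t<H$, we apply Lemma 1 to $T_t$, with blocks $\mathcal P_{t+1}$ and $G:=\frac12(F_{t+1}-F_{t-1})$. Its first hypothesis follows from (9) and the definition of $T_t$.

For the second, fix $I\in\mathcal P_{t+1}$. It is a union of at most $14^2$ intervals of $\mathcal P_{t-1}$. For two such intervals $A,B$, there are three possibilities on $A\times B$.

- If $A=B$, then $T_t=0$ and $2G-T_t=F_{t+1}-F_{t-1}$. Here (9) applies.
- If $A\ne B$ lie in the same $J\in\mathcal P_t$, then $T_t=S-F_{A,B}$ and $2G-T_t=F_{I,I}-S$. Since $J$ is light in $I$, Lemma 4 applies.
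- Otherwise, $T_t=\frac12(F_t-F_{t-1})$ and $2G-T_t=(F_{t+1}-F_t)+\frac12(F_t-F_{t-1})$. Again (9) applies.

In every case, both matrices have $\operatorname{rank}_+\le8$ on $A\times B$. Thus Lemma 1 applies with the absolute constant $q=8\cdot14^4$.

It follows that $S$ is a sum of $O(H)$ spin matrices over spaces of dimension at most $2K$. Proposition 1(ii) now gives the formulation. ∎

**Corollary 1** *Every convex $K$-gon has a spin formulation with $O(\ln K)$ factors.*

*Proof* A convex polygon is the intersection of a vertical strip, the epigraph of a convex piecewise linear function, and the hypograph of a concave one. Impose the three formulations together. ∎

Large dimensions are unavoidable in Corollary 1. A second-order cone of dimension $d$ is a slice of the semidefinite cone of order $d$. By [9], the dimensions of the cones must therefore sum to $\Omega(K^{1/4})$ for a generic $K$-gon.

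## 6 Complexity

In this section, we translate Theorem 1 into an iteration bound.

We use the standard short-step theorem ([15, Chapter 3]; see [1] for Hilbert space). Consider a linear objective on a domain with a nondegenerate $\vartheta$-self-concordant barrier $\Phi$. Call a point *centered* for $\mu$ if the Newton decrement of $\mu^{-1}(\text{objective})+\Phi$ there is below a suitable absolute constant. A centered point is $O(\vartheta\mu)$-optimal. Moreover, for an absolute $c_0>0$, one Newton step restores centering after $\mu$ is multiplied by $1-c_0/\sqrt\vartheta$.

**Theorem 2** *Let $K\ge2$. Under Assumption 1, the epigraph of $f$ in (5) has a spin formulation with at most $Cm\ln K$ factors, and Problem (2) is equivalent to a linear conic problem over at most $r_1+Cm\ln K$ spin factors.*

*If Assumption 2 also holds, the latter problem has a central path. From a point centered for $\mu^0\ge2\epsilon$, the short-step method then reaches $\mu\le\epsilon$ in*
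$$O\big(\sqrt{r_1+m\ln K}\,\ln(\mu^0/\epsilon)\big)$$
*Newton steps.*

*Proof* Express each constraint $\tau_l\ge\varphi_l(u_l)$ by Theorem 1, and add the equation $\tau=\sum_l\tau_l$. This formulates $\operatorname{epi}f$. Substituting $u_l=t_l\bullet x$ and minimizing $c\bullet x+\tau$ subject to the first-stage constraints gives the equivalent problem.

Let $\Phi$ be the sum of $-\ln(z_0^2-\|\bar z\|^2)$ over all cones of both stages. Its parameter is at most $2(r_1+Cm\ln K)$. It is nondegenerate on the feasible affine space, because the cone variables determine $u$ and the $\tau_l$.

Regularity and Assumption 2 give strict feasibility and bounded sublevel sets. By convexity, the objective then grows at least linearly at infinity on the feasible set, while $\Phi$ decreases at most logarithmically. Each barrier objective is therefore coercive and weakly lower semicontinuous, so it attains its minimum. The short-step theorem gives the stated count. ∎

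**Remark 1** Theorem 1 also covers arbitrary linear recourse coupled to the first stage through one scalar $u=t\bullet x$. Suppose each scenario is a standard-form linear program with $r_2$ variables, a right-hand side affine in $u$, and a finite value for every $u$. Its dual polyhedron has at most $2^{r_2}$ faces, so the expected recourse has at most $K2^{r_2}$ breakpoints. Thus $O(r_2+\ln K)$ spin factors replace the original $Kr_2$.

## 7 Example

In this section, we show that the number of factors in Theorem 2 is nearly optimal. In the example, reversing any pair of distinct indices changes the slack by a large factor. Lemma 2 limits how much of this asymmetry one cone can produce.

**Theorem 3** *Let $m\ge1$, $K\ge2$ and $N:=m\lfloor\log_2(K+1)\rfloor$. There are simple recourse data with $m$ rows and $K$ scenarios, satisfying Assumption 1, for which every spin formulation of $\operatorname{epi}f$ has at least*
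$$\frac{N}{2\log_2(N+1)}$$
*factors.*

*Proof* Put $n:=\lfloor\log_2(K+1)\rfloor$ and $R:=225N^3$. Number binary digits from the right, starting at $1$. Let $\nu(k)$ be the position of the lowest nonzero digit of $k$. For $i\ne j$, let $\ell(i,j)$ be the highest position at which $i$ and $j$ differ.

*The data.* For $0\le i<2^n$, put $\zeta_i:=\sum_{k=1}^iR^{\nu(k)}$. Define
$$\varphi(v):=\sum_{k=1}^{2^n-1}R^{\nu(k)}(v-\zeta_{k-1})_+,\qquad f(u):=\sum_{l=1}^mR^{2n(l-1)}\varphi(u_l).$$
This has the form (5), with zero costs in any unused scenarios. The left slope of $\varphi$ at $\zeta_i$ is $\zeta_i$. Let $S_1$ be the slack matrix of $\varphi$ for the pairs $(\zeta_i,\zeta_i)$.

Let $i<j$ and $\ell=\ell(i,j)$. Exactly one $k\in(i,j]$ has $\nu(k)=\ell$, none has a larger value, and at most $2^d$ have $\nu(k)=\ell-d$. Hence $\zeta_j-\zeta_i\le R^\ell(1+4/R)$. It follows that
$$S_1(i,j)=\sum_{i<k\le j}R^{\nu(k)}(\zeta_j-\zeta_{k-1})\ge R^{2\ell},$$
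$$S_1(i,j)+S_1(j,i)=(\zeta_j-\zeta_i)^2\le R^{2\ell}(1+12/R).$$

Now let $0\le i<2^N$ have digits $i_1,\dots,i_m$ in base $2^n$, least significant first. Take $(\zeta_{i_1},\dots,\zeta_{i_m})$ as both point and subgradient of $f$. The resulting slack matrix is
$$S(i,j)=\sum_{l=1}^mR^{2n(l-1)}S_1(i_l,j_l).$$

Let $i<j$, let $l$ be their highest differing digit in base $2^n$, and put $\ell=\ell(i,j)=n(l-1)+\ell(i_l,j_l)$. Digit $l$ contributes at least $R^{2\ell}$ to $S(i,j)$, and at most $R^{2\ell}(1+12/R)$ to $S(i,j)+S(j,i)$. The lower digits add at most $\sum_{l'<l}2R^{2nl'}\le2R^{2\ell-1}$ to the latter sum. Therefore
$$R^{2\ell}\le S(i,j)\le2R^{2\ell},\qquad S(j,i)\le14R^{2\ell-1}\qquad(i<j).\tag{10}$$

*A forbidden pattern.* Consider a formulation with $r$ factors. We may assume $r\le N$. By Proposition 1(i), $S=L_1+\dots+L_r$ with spin matrices $L_s$. These are nonnegative, so each has zero diagonal. Give every pair $i<j$ a color $s$ for which $L_s(i,j)\ge S(i,j)/r$.

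We claim that there are no $k<i<j<p$ such that $(k,i)$, $(i,j)$ and $(j,p)$ have the same color and
$$\ell':=\ell(k,i)\ge\ell:=\ell(i,j),\qquad\ell'':=\ell(j,p)\ge\ell.$$
Indeed, such indices would satisfy $\ell(k,j)\le\ell'$, $\ell(i,p)\le\ell''$ and $\ell(k,p)+\ell\le\ell'+\ell''$. Apply (4) to the matrix of their common color, and use (10). This gives
$$r^{-3/2}R^{\ell'+\ell+\ell''}\le\sqrt{14}\,R^{\ell-1/2}\cdot4R^{\ell'+\ell''}.$$
Thus $R\le224r^3\le224N^3$, contrary to the choice of $R$.

*Counting.* For an index $i$ and a color $s$, let $\operatorname{in}_s(i)$ be the largest $\ell(k,i)$ over pairs $k<i$ of color $s$. Let $\operatorname{out}_s(i)$ be the largest $\ell(i,p)$ over pairs $i<p$ of color $s$. An empty maximum is $0$. These numbers form a vector in $\{0,\dots,N\}^{2r}$.

Suppose $i<j$ have the same vector, and let $s$ be the color of $(i,j)$. Then
$$\operatorname{in}_s(i)=\operatorname{in}_s(j)\ge\ell(i,j),\qquad\operatorname{out}_s(j)=\operatorname{out}_s(i)\ge\ell(i,j),$$
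which produces the forbidden pattern. Hence the $2^N$ vectors are distinct, and $(N+1)^{2r}\ge2^N$. ∎

## 8 Conclusions

For simple recourse with a deterministic technology operator, the dependence on $K$ in the short-step bound of [3] can be reduced exponentially without leaving spin factors or approximating the problem. With $N=m\lfloor\log_2(K+1)\rfloor$, the number of factors needed for the expected recourse function is always $O(N)$, and it is $\Omega(N/\ln(N+1))$ in the worst case. For fixed $m$ and $r_1$, the best worst-case factor in the short-step bound obtainable by such reformulation therefore lies between orders $\sqrt{\ln K/\ln\ln K}$ and $\sqrt{\ln K}$. We have not closed this gap.

The results have three further limitations. The constant $C$ produced by the proof is very large, so the improvement is asymptotic. As in [3], we count neither the cost of finding a centered starting point nor the work within a Newton step. Finally, Theorem 3 concerns exact spin formulations of the recourse function. It is not a lower bound for all algorithms, or for general barriers such as the universal barrier of [15].

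## A Formulations and factorizations

In this appendix, we prove Proposition 1. A face of a finite-dimensional second-order cone is the origin, a half-line or the whole cone. Each is self-dual within its span.

*Proof of (i)* The affine function
$$\psi_i(u,\tau):=\tau-f(u_i)-\langle g_i,u-u_i\rangle$$
is nonnegative on $\operatorname{epi}f$. Its value at $v_j:=(u_j,f(u_j))$ is $S(i,j)$.

Choose feasible lifts $(v_j,z_j)$, and let $\mathcal L'\subseteq\mathcal L$ be their affine hull. Replace each $\mathcal H_s$ by the finite-dimensional span of the vectors $\bar z_{js}$. Let $\mathcal F_s$ be the smallest face of the resulting cone that contains every $z_{js}$. The average of the lifts lies in $\mathcal L'$, and its $z$-part lies in the relative interior of $\prod_s\mathcal F_s$.

Thus the problem of minimizing $\psi_i$ over $(v,z)\in\mathcal L'$ with $z\in\prod_s\mathcal F_s$ satisfies Slater's condition. Its value is $0$, attained at $(v_i,z_i)$. Finite-dimensional conic duality gives $a_{si}\in\mathcal F_s$ such that $\psi_i(v)=\sum_sa_{si}\bullet z_s$ on $\mathcal L'$. Evaluating at the lifts yields $S(i,j)=\sum_sa_{si}\bullet z_{js}$. ∎

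*Proof of (ii)* Define $\psi_i$ and $v_j$ as above, for $\varphi$ and its complete list. Put $w_1:=(-1,-g_0)$ and $w_2:=(1,g_n)$. Since $g_0<g_n$,
$$\operatorname{epi}\varphi=\{v:\psi_i(v)\ge0\text{ for all }i\}=\operatorname{conv}\{v_j\}+\operatorname{cone}\{w_1,w_2\}.$$

Write $S(i,j)=\sum_sa_{si}\bullet b_{sj}$, and discard zero summands. If all the $a_{si}$ of a summand lie on one ray, that summand has the form $\alpha(i)\beta(j)$, and we rewrite it over a half-line. Add two further half-lines, whose coefficients $a_{si}$ are the values of the linear part of $\psi_i$ at $w_1$ and at $w_2$. These values are $g_i-g_0\ge0$ and $g_n-g_i\ge0$. For every $s$, the vector $\sum_ia_{si}$ now lies in the interior of its cone.

Consider
$$Z:=\Big\{(v,z):z_s\in\mathcal K_{\mathcal H_s}\text{ for all }s,\quad\psi_i(v)=\sum_sa_{si}\bullet z_s\text{ for all }i\Big\}.$$
Its projection onto $v$ is convex and is contained in $\operatorname{epi}\varphi$. The projection contains $v_j+\lambda_1w_1+\lambda_2w_2$ for all $\lambda_1,\lambda_2\ge0$: take $z_s=b_{sj}$ in the original factors and $\lambda_1,\lambda_2$ in the two new ones. It therefore equals $\operatorname{epi}\varphi$. Summing the equations over $i$ shows that $z$ is bounded when $v$ is bounded.

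Finally, replace each cone by its smallest face containing all the $z_s$ that occur in $Z$, and delete the factors that become zero. Every relative interior point of $Z$ then has all $z_s$ interior to their cones. The relative interior of $Z$ projects onto the interior of $\operatorname{epi}\varphi$ [16, Theorem 6.6], which contains a point above every $u$. Hence the formulation is regular. ∎
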